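# Minimax Covariance Estimation in Time Varying Autoregressive Moving Average Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study operator norm estimation of a $d\times d$ time varying ARMA($p,q$) covariance matrix from $n$ Gaussian samples. Wiesel, Bibi and Globerson proved consistency assuming both a stable autoregressive part and strong instrumental variables. Their error bound grows polynomially with the orders and with the inverse instrument strength $\zeta$. We determine the minimax rate on their class. In high dimension its square is $(p+q+m\log(e+\min\{\zeta,n/m\})+\log d)/n$, where $m=\min\{p,q\}$. We also show that either of their two assumptions can be removed, but not both. We find the minimax rate without instruments for all orders, and without stability for $p\le q$. A single polynomial time estimator, based on thresholded block completion, attains all of these rates without knowing the orders.

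**Index Terms**—Autoregressive moving average, covariance estimation, matrix completion, minimax rates, weak instruments.

## I. INTRODUCTION

The covariance of ordered variables can often be estimated from far fewer samples than its dimension. Bickel and Levina established this for approximately banded covariances and Cholesky factors [2], which are time varying analogues of moving average (MA) and autoregressive (AR) processes. Optimal and adaptive estimators are now available when the entries of the covariance [3]–[5], of its inverse [6], or of the Cholesky factor [7] decay polynomially. Lower bounds under exponential decay appear in [8]. Low rank off-diagonal blocks have been exploited under a smoothness assumption in [9].

Wiesel, Bibi and Globerson combined the MA and AR structures in a time varying ARMA($p,q$) model [1]. They estimate the AR coefficients by instrumental variables (IVs), and then complete the matrix from its main band. Their main result, [1, Theorem 4], bounds the error by a multiple of $C_T\sqrt{(\log d)/n}$, where the explicit constant satisfies $C_T\ge p(q+1)(p+q)^3\zeta^2$. It assumes a well conditioned AR operator, a range condition on the IV matrices, and a bound $\zeta$ on their pseudoinverses. A footnote there suggests that the last condition may be unnecessary.

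Our first contribution is a completion procedure which amplifies noise by a factor of at most 29, however small the singular values of the matrix are. It needs a band wider than $p+q$. We bound the required width in terms of $\zeta$ and the condition number $\kappa$ of the AR operator, either of which may be infinite.

Our second contribution is the minimax rate. Put $r=p+q$, $m=\min\{p,q\}$ and

$$\psi(L)=\min\Big\{1,\sqrt{\frac{\min\{L,d\}+\log d}{n}}\Big\}.\tag{1}$$

For well conditioned covariances, the minimax error is of order $\psi(L)$ with $L$ as follows. Corollary 1 gives the precise statement.

| Assumptions | $L$ |
|---|---|
| Those of [1] | $r+m\log(e+\min\{\zeta,n/m\})$ |
| Stability only | $r+m\kappa\log(e+n/(m\kappa))$ |
| Instruments only, $p\le q$ | $r+p\zeta$ |
| Neither, $m\ge1$ | $d$ |

The closest alternative to our method is to combine the exponential decay of inverses of band matrices [10] with tapering [3] or local inversion [6], [7]. This leads to a bandwidth of order $r+m\kappa\log n$, and our upper bound in the second row refines that argument. Decay alone does not give the first and third rows, where entries outside the band must be reconstructed. The lower bounds in [3], [8] concern nonparametric classes and do not transfer to ARMA models.

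Section II defines the models. Section III treats completion, Section IV estimation, and Section V lower bounds. Section VI discusses what remains open. Technical lemmas are collected in Appendix A.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The pseudoinverse, column space and smallest nonzero singular value of $X$ are $X^\dagger$, $\mathcal R(X)$ and $s_+(X)$, with $s_+(0)=\infty$. A matrix is $b$-banded if it vanishes for $|i-j|>b$, and $\mathcal B_b$ sets those entries to zero. Intervals of indices are intersected with $[1,d]$. Subscripts select submatrices, and $\Sigma_{F,P|G}=\Sigma_{F,P}-\Sigma_{F,G}\Sigma_{G,G}^{-1}\Sigma_{G,P}$. The constant $C$ and the constants in $\gtrsim$ are absolute, while $C_\sigma$ depends only on $\sigma$. We assume $r\ge1$ and use $0\cdot\infty=0$.

For $r<i\le d$ we use the index sets of [1],

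$$p_i=[i-p,i-1],\qquad iv_i=[i-r,i-q-1],\qquad \bar q_i=[1,i-q-1].$$

With $D=\max\{p,q\}$ and $g=|p-q|$, the *split at $i$* consists of a past, a gap of length $g$, and a future:

$$P=[1,i-D-1],\qquad G=[i-D,i-m-1],\qquad F=[i-m,d].$$

Let $P'$ be the last $m$ indices of $P$, and let $F'=P'+D$ be the first $m$ indices of $F$. Then $(p_i,iv_i,\bar q_i)$ equals $(F',P',P)$ if $p\le q$, and $(G\cup F',P'\cup G,P\cup G)$ if $p>q$.

## II. MODELS

An ARMA($p,q$) covariance has the form $\Sigma=U^{-1}BB^TU^{-T}$. Here $U$ is unit lower triangular and $p$-banded, and $B$ is lower triangular and $q$-banded. Its IV matrices are $M_i=\Sigma_{p_i,iv_i}$.

We work with a slightly larger family, which leaves the initial conditions free. For $\sigma\ge1$ and $\kappa,\zeta\in[1,\infty]$, let $\mathcal A=\mathcal A(\sigma,\kappa,\zeta,p,q)$ consist of the symmetric matrices $\Sigma$ with the following properties.

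- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/\sigma,\sigma]$.
- **(A2)** There is an invertible, lower triangular, $p$-banded $U$ with $\|U\|\|U^{-1}\|\le\kappa$ such that $\Omega=U\Sigma U^T$ satisfies $\Omega_{i,\bar q_i}=0$ for all $i>r$.
- **(A3)** For all $i>r$, we have $\|M_i^\dagger\|\le\zeta$ and $\mathcal R(\Sigma_{p_i,\bar q_i})=\mathcal R(M_i)$.

When $\zeta=\infty$, both parts of (A3) are dropped.

Since $U\Sigma=\Omega U^{-T}$ and $U^{-T}$ is upper triangular,

$$[U\Sigma]_{i,\bar q_i}=0,\qquad i>r.\tag{2}$$

By induction on the rows, every row of $H_i=\Sigma_{[i-p,d],\bar q_i}$ is therefore a combination of the first $p$ rows. Thus $H_i=X\Sigma_{p_i,\bar q_i}$ for some $X$. Under (A3) we may insert $M_iM_i^\dagger$ after $X$, which gives

$$H_i=\Sigma_{[i-p,d],iv_i}\,M_i^\dagger\,\Sigma_{p_i,\bar q_i}.\tag{3}$$

The procedure $\mathcal{AC}$ of [1] computes

$$\bar A_{i,p_i}=\Sigma_{i,iv_i}M_i^\dagger,\qquad \bar U=I-\bar A,\qquad \bar\Omega=\mathcal B_q(\bar U\mathcal B_r(\Sigma)\bar U^T),$$

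and returns $\bar U^{-1}\bar\Omega\bar U^{-T}$. For $i\le r$ it uses shortened index sets with $iv_i=\bar q_i$. The class $\mathcal U=\mathcal U(\sigma,\zeta,p,q)$ of [1, (54)] consists of the ARMA($p,q$) covariances for which $\Sigma,\Sigma^{-1},\bar U,\bar U^{-1},\bar\Omega$ have norm at most $\sigma$, and for which (A3) and $\|M_i\|\le\zeta$ hold for every $i$.

Row $i$ of (3) states that $[\bar U\Sigma]_{i,\bar q_i}=0$. Hence $\bar U$ may serve as $U$ in (A2), and

$$\mathcal U(\sigma,\zeta,p,q)\subset\mathcal A(\sigma,\sigma^2,\zeta,p,q).\tag{4}$$

## III. COVARIANCE COMPLETION

We first isolate the property which makes completion stable. A symmetric matrix $\Gamma$ has *$\delta$-reach $L$* if, for every $1\le c<d$,

$$\begin{aligned}\|y_{[c+L+1,d]}\|&\le\delta\|y\| &&\text{for all } y\in\mathcal R(\Gamma_{[c+1,d],[1,c]}),\\ \|y_{[1,c-L]}\|&\le\delta\|y\| &&\text{for all } y\in\mathcal R(\Gamma_{[1,c],[c+1,d]}).\end{aligned}\tag{5}$$

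*Reach* means $\tfrac15$-reach. The property persists when $L$ increases. An $L$-banded matrix has $0$-reach $L$.

Partition $[1,d]$ into consecutive blocks of length $L$, the last possibly shorter, and write $X^{a,b}$ for block $(a,b)$ of $X$. Let $[X]_\lambda^\dagger$ be the pseudoinverse of $X$ after its singular values not exceeding $\lambda$ are set to zero. Our thresholded completion is a block version of $\mathcal{AC}$. Its recursion follows classical realization theory [11], [12], and truncated pseudoinverses are familiar from skeleton approximation [13], [14].

> **Procedure $\mathcal{TC}$**
>
> Input: a symmetric matrix $S$, a block length $L$, a noise level $\epsilon\ge0$.
>
> 1. For $|a-b|\le1$, set $\hat\Gamma^{a,b}=S^{a,b}$.
> 2. For $a=3,4,\dots$, set $\hat T_a=S^{a,a-2}[S^{a-1,a-2}]_{5\epsilon}^\dagger$, and $\hat\Gamma^{a,b}=\hat T_a\hat\Gamma^{a-1,b}$ for all $b\le a-2$.
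> 3. Fill in the remaining blocks by symmetry, and output $\hat\Gamma$.

**Theorem 1:** Let $\Gamma$ have reach $L$, and let $\|S^{a,b}-\Gamma^{a,b}\|\le\epsilon$ whenever $|a-b|\le2$. Then $\|\hat\Gamma-\Gamma\|\le29\epsilon$.

*Proof:* Apply the first line of (5) with $c$ at the end of block $a-2$. The blocks of $y$ then satisfy $\|y^a\|\le\|y^{a-1}\|/\sqrt{24}$. Hence $y^{a-1}\mapsto y^a$ is a well defined linear map of norm at most $1/4$, which we extend by zero on the orthogonal complement of its domain. Arguing likewise with the second line, we obtain $T_a$ and $R_b$ of norm at most $1/4$ with

$$\Gamma^{a,b}=T_a\Gamma^{a-1,b}=\Gamma^{a,b+1}R_b,\qquad a\ge b+2.\tag{6}$$

Put $X=S^{a-1,a-2}$. Then $S^{a,a-2}=T_aX+Z$ with $\|Z\|\le5\epsilon/4$, so

$$\|\hat T_a\|\le\|T_aX[X]^\dagger_{5\epsilon}\|+\|Z[X]^\dagger_{5\epsilon}\|\le\tfrac12.$$

The projection $\Pi=[X]_{5\epsilon}^\dagger X$ satisfies $\|X(I-\Pi)\|\le5\epsilon$. Therefore

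$$\|S^{a,a-2}-\hat T_aX\|=\|(T_aX+Z)(I-\Pi)\|\le\tfrac52\epsilon,$$

and $\|\hat\Gamma^{a,a-2}-\Gamma^{a,a-2}\|\le\tfrac72\epsilon$.

We do not need $\hat T_a$ to be close to $T_a$. Instead we use the row recursion of $\hat\Gamma$ together with the column recursion of $\Gamma$. Let $\Delta$ be the strictly block lower triangular part of $\hat\Gamma-\Gamma$. Let $\hat T$ have the blocks $\hat T_a$ in positions $(a,a-1)$, and let $R$ have the blocks $R_b$ in positions $(b+1,b)$, with zeros elsewhere. The matrix $\Xi=(I-\hat T)\Delta(I-R)$ has blocks

$$\Xi^{a,b}=\Delta^{a,b}-\hat T_a\Delta^{a-1,b}-\Delta^{a,b+1}R_b+\hat T_a\Delta^{a-1,b+1}R_b.$$

For $a\ge b+3$, the terms from $\hat\Gamma$ cancel by step 2, and those from $\Gamma$ cancel by the column recursion in (6). So $\Xi$ is supported on two block subdiagonals. The first has norm at most $\epsilon$, and the second at most $(\frac72+\frac12+\frac14)\epsilon$. It follows that

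$$\|\Delta\|\le\|(I-\hat T)^{-1}\|\,\|\Xi\|\,\|(I-R)^{-1}\|\le2\cdot\tfrac{21}{4}\epsilon\cdot\tfrac43=14\epsilon.$$

Adding $\Delta^T$ and the diagonal blocks proves the claim. ∎

The next theorem bounds the reach of ARMA covariances.

**Theorem 2:** Let $\Sigma\in\mathcal A$.

(a) $\Sigma$ has reach at most $C_\sigma(r+p\min\{\zeta,\kappa\log(e+\zeta/\kappa)\})$.

(b) If $p>q$, then $\Sigma$ has reach at most $C_\sigma(r+q\kappa\log(e+\zeta))$.

(c) For $0<\eta\le1$, there is a symmetric $\Gamma$ with $\|\Gamma-\Sigma\|\le\eta$ and reach at most $C_\sigma(r+m\kappa\log(e/\eta))$.

*Proof:* Put $K=\Sigma^{-1}=U^T\Omega^{-1}U$. If $p=0$ then $\Sigma$ is $r$-banded. If $q=0$ then $K$ is $r$-banded and Lemma 3 applies. In both cases $\Sigma$ has reach at most $C_\sigma r$, so assume $m\ge1$. Infinite bounds need no proof. Define

$$\operatorname{tail}_X(s)=\max_c\|X_{[c+s+1,d],[1,c]}\|.\tag{7}$$

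(a) We average (3) over disjoint sets of instruments. Let $L=q+kp+s$ with integers $k\ge1$ and $s\ge0$. Fix $c\ge1$ with $c+L<d$, and put $i_j=c+r+1+(j-1)p$ for $1\le j\le k$. The sets $p_{i_j}$ are disjoint, and so are the sets $iv_{i_j}$. Their respective unions $\mathcal I$ and $\mathcal J$ lie in $[c+1,c+L-s]$. Restricting each identity (3) and averaging gives

$$\Sigma_{[c+L+1,d],[1,c]}=\Sigma_{[c+L+1,d],\mathcal J}\,W\,\Sigma_{\mathcal I,[1,c]},\qquad W=\tfrac1k\operatorname{diag}(M_{i_1}^\dagger,\dots,M_{i_k}^\dagger).\tag{8}$$

Every $y$ in the first line of (5) thus satisfies $y_{[c+L+1,d]}=\Sigma_{[c+L+1,d],\mathcal J}Wy_{\mathcal I}$. So that line holds with $\delta=(\zeta/k)\operatorname{tail}_\Sigma(s)$.

Now increase every $i_j$ by $s$. Then (8) still holds, with $\mathcal I,\mathcal J\subset[c+s+1,c+L]$. Its transpose gives the second line of (5) at $c+L$, with the same $\delta$. The remaining cases of (5) are trivial.

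The choice $k=\lceil5\sigma\zeta\rceil$, $s=0$ gives $\delta\le1/5$. By Lemma 2, so does $k=\lceil\kappa\rceil$, $s=r+p\lceil\kappa\log(e+10\sigma\zeta/\kappa)\rceil$.

(b) Consider the split at $i$, so that $H_i=\Sigma_{G\cup F,P\cup G}$. By (3), $H_i$ has the same rank as its submatrix $M_i$. Interlacing gives $s_+(H_i)\ge1/\zeta$, and Lemma 4 gives $s_+(\Sigma_{F,P|G})\ge1/(4\sigma^4\zeta)$. The submatrix of $K$ on $P\cup F$ is the inverse of $\Sigma_{P\cup F,P\cup F|G}$. Hence

$$K_{F,P}=-K_{F,F}\,\Sigma_{F,P|G}\,\Sigma_{P,P|G}^{-1},\qquad \|K_{F,P}^\dagger\|\le4\sigma^6\zeta.$$

Let $L\ge r$, $c+L<d$ and $y\in\mathcal R(K_{[c+1,d],[1,c]})$. The split at $i=c+r+1$ has $P=[1,c+q]$ and $F=[c+p+1,d]$. So $y_F=K_{F,P}\xi$ for some $\xi$ with $\|\xi\|\le4\sigma^6\zeta\|y\|$, and

$$\|y_{[c+L+1,d]}\|\le4\sigma^6\zeta\operatorname{tail}_K(L-q)\,\|y\|.$$

For $c>L$ and $y\in\mathcal R(K_{[1,c],[c+1,d]})$, use the split at $i=c+1$. Then $y_P\in\mathcal R(K_{P,F})$, and the same bound follows for $y_{[1,c-L]}$.

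Take $L=2(r+kq)$ with $k=\lceil\sigma\kappa\log(320\sigma^9\zeta)\rceil$, and put $\delta=1/(40\sigma^2)$. By Lemma 2, $K$ has $\delta$-reach $L$ and is within $\delta$ of a symmetric $L$-banded matrix. Lemma 3 now proves (b).

(c) If $p\le q$, Lemma 2 supplies a banded $\Gamma$ of the required width. If $p>q$, it supplies a symmetric $K'$ of bandwidth at most $C_\sigma(r+q\kappa\log(e/\eta))$ with $\|K'-K\|\le\eta/(2\sigma^2)$. The spectrum of $K'$ lies in $[1/(2\sigma),2\sigma]$, so $\Gamma=K'^{-1}$ is within $\eta$ of $\Sigma$. Apply Lemma 3 to $K'$, with $2\sigma$ in place of $\sigma$. ∎

## IV. COVARIANCE ESTIMATION

Let $x[1],\dots,x[n]$ be independent $\mathcal N(0,\Sigma)$ vectors, and let $S=\frac1n\sum_kx[k]x[k]^T$. We first show that removing the bound on $M_i^\dagger$ requires a change of estimator.

**Theorem 3:** Let $p=q=1$, $\Sigma=I$ and $n\ge3$. With probability at least $1-\exp(-\lfloor d/4\rfloor/(C\sqrt n))$, the output of $\mathcal{AC}$ applied to $S$ is at distance at least one from $\Sigma$.

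*Proof:* The estimated AR coefficients are $a_i=S_{i,i-2}/S_{i-1,i-2}$ for $i\ge3$. Let $\hat U$ be the corresponding AR operator. Let $X$ be symmetric and equal to $S$ for $|i-j|\le1$, with $X_{i,j}=a_iX_{i-1,j}$ for $j\le i-2$. Then $\mathcal B_2(X)=\mathcal B_2(S)$ and $\hat UX\hat U^T$ is tridiagonal. So $\mathcal{AC}$ returns $X$, and

$$X_{4,1}=\frac{S_{4,2}S_{3,1}}{S_{3,2}}=\frac{z_1z_2}{n\cos\varphi}.$$

Here $\varphi$ is the angle between the data vectors of variables 2 and 3. Conditionally on those vectors, $z_1$ and $z_2$ are independent standard normals. The density of $\cos\varphi$ is at least $\sqrt n/C$ on $[-1/n,1/n]$. Hence $|X_{4,1}|\ge1$ with probability at least $1/(C\sqrt n)$. Disjoint groups of four consecutive variables give independent trials. ∎

The identity matrix belongs to $\mathcal U$. Thus [1, Theorem 4] must be read with $M_i$ of full rank, as its perturbation lemma requires. By continuity in total variation, the failure also occurs for MA(1) covariances with sufficiently small nonzero $M_i$. Our results cover singular and nonsingular $M_i$ alike.

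Our estimator applies $\mathcal{TC}$ to $S$ and selects the block length by Lepski's method [15], as is done for other covariance models in [5], [7]. It uses only a bound $\sigma\ge\|\Sigma\|$ and a confidence parameter $t>0$. Put

$$\alpha_L=\sqrt{(L+\log d+t)/n},\qquad \epsilon_L=15\sigma\alpha_L.$$

Let $\mathcal L$ be the set of powers of two $L<2d$ with $\alpha_L\le1$, and let $\hat\Sigma_L=\mathcal{TC}(S,L,\epsilon_L)$. Define

$$\hat L=\min\{L\in\mathcal L:\ \|\hat\Sigma_L-\hat\Sigma_{L'}\|\le60\epsilon_{L'}\text{ for all }L'\in\mathcal L,\ L'\ge L\}.$$

The estimate $\hat\Sigma$ is $\hat\Sigma_{\hat L}$ with its eigenvalues clipped to $[0,\sigma]$. If $\mathcal L$ is empty, set $\hat\Sigma=0$. The computation uses polynomially many matrix products and singular value decompositions.

The rates involve the function

$$h(w,\zeta)=w\min\Big\{\zeta,\ \kappa\log\Big(e+\frac\zeta\kappa\Big),\ \kappa\log\Big(e+\frac{n}{w\kappa}\Big)\Big\}.\tag{9}$$

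Here $h(0,\zeta)=0$, and the last two terms are infinite when $\kappa=\infty$.

**Theorem 4:** Let $\|\Sigma\|\le\sigma$. Let $L_n$ be the smallest integer $L\ge1$ such that $\Sigma$ is within $\sigma\sqrt{L/n}$ of a symmetric matrix of reach $L$. With probability at least $1-2e^{-t}$,

$$\|\hat\Sigma-\Sigma\|\le C\sigma\big[\psi(L_n)+\sqrt{t/n}\big].\tag{10}$$

In particular, for every $\Sigma\in\mathcal A(\sigma,\kappa,\zeta,p,q)$, with the same probability,

$$\|\hat\Sigma-\Sigma\|\le C_\sigma\Big[\psi\big(r+\min\{h(p,\zeta),h(q,\kappa\zeta)\}\big)+\sqrt{t/n}\Big].\tag{11}$$

*Proof:* Let $Z$ be an $n\times k$ standard Gaussian matrix and $u=(\sqrt k+s)/\sqrt n$. The singular value bounds in [16, Theorem II.13] give $\|Z^TZ/n-I\|\le2u+u^2$ with probability at least $1-2e^{-s^2/2}$. Apply this to each of the at most $d^2$ intervals of indices, with $s^2=2t+4\log d$. For $L\in\mathcal L$ and $k\le3L$ we have $u^2\le8\alpha_L^2$, so $2u+u^2\le14\alpha_L$. Hence, with probability at least $1-2e^{-t}$,

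$$\|S^{a,b}-\Sigma^{a,b}\|\le14\sigma\alpha_L\qquad\text{for all }L\in\mathcal L,\ |a-b|\le2.$$

On this event, let $\Gamma$ be the approximation which defines $L_n$. For each $L\in\mathcal L$ with $L\ge L_n$, Theorem 1 applies to $\Gamma$ with noise level $\epsilon_L$. It yields $\|\hat\Sigma_L-\Sigma\|\le30\epsilon_L$.

Every matrix has reach $d$, so $L_n\le d$. Let $L^*$ be the power of two in $[L_n,2L_n)$. If $L^*\in\mathcal L$, then $\hat L\le L^*$ and $\|\hat\Sigma_{\hat L}-\Sigma\|\le90\epsilon_{L^*}$. By Weyl's inequality, clipping at most doubles this error. If $L^*\notin\mathcal L$, then $\alpha_{L^*}>1$, and we use the bound $\|\hat\Sigma-\Sigma\|\le\sigma$, which always holds. This proves (10).

It remains to bound $L_n$ on $\mathcal A$. If $m=0$, Theorem 2 gives $L_n\le C_\sigma r$. Otherwise, part (c) with $\eta=\min\{1,\sqrt{m\kappa/n}\}$ gives

$$L_n\le C_\sigma\big(r+m\kappa\log(e+n/(m\kappa))\big).$$

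Since $w\log(e+n/(w\kappa))$ increases with $w$, this covers the third terms of both $h(p,\zeta)$ and $h(q,\kappa\zeta)$. Part (a) covers the first two terms of $h(p,\zeta)$. The first two terms of $h(q,\kappa\zeta)$ are each at least $\frac12q\kappa\log(e+\zeta)$. They are covered by (b) if $p>q$, and by (a) if $p\le q$. ∎

## V. LOWER BOUNDS

For a class $\mathcal C$ of covariances, let $\mathcal E_n(\mathcal C)$ be the infimum of those $\epsilon$ for which some estimator has error at most $\epsilon$ with probability at least $3/4$ under every $\Sigma\in\mathcal C$.

**Theorem 5:** There is an absolute constant $C_0$ such that, for $\sigma\ge2$, $\kappa,\zeta\in[C_0,\infty]$, $d\ge6r$ and all $n$,

$$\mathcal E_n(\mathcal A)\gtrsim\psi(r+h(m,\zeta)).$$

The same bound holds for $\mathcal U(\sigma,\zeta,p,q)$, with $\kappa=C_0$ in (9).

*Proof:* Fix $\gamma=e^{-8}/1000$ and $C_0=\lceil\gamma^{-2}\rceil$. The quantity $\mathcal E_n$ is nonincreasing in $n$, and $\psi(r)\gtrsim1$ at $n=C_0r$. So we may assume $n\ge C_0r$.

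*Step 1: the dimension.* As in [3], consider $I$ and the $d$ matrices $I+\delta e_je_j^T$, with $\delta=\frac1{10}\min\{1,\sqrt{(\log d)/n}\}$. They lie in both classes, because $\bar A=0$ and the nonzero columns of $\Sigma_{p_i,\bar q_i}$ have indices in $p_i\cap\bar q_i\subset iv_i$. Lemma 5 gives $\mathcal E_n\gtrsim\delta$.

*Step 2: a testing bound.* For a strictly lower triangular $E$ with $\|E\|\le1/100$, put

$$\Sigma(E)=\begin{cases}(I+E)(I+E)^T,&p\le q,\\ (I-E)^{-1}(I-E)^{-T},&p>q.\end{cases}\tag{12}$$

Then $\|\Sigma(E)-I\|\le1/40$. Consider a family $E_\theta$, $\theta\in\{0,1\}^\nu$, whose differences $\Delta=E_\theta-E_{\theta'}$ satisfy

$$\|\Delta+\Delta^T\|\ge\omega,\qquad\|\Delta\|_F\le\sqrt3\,\omega,\qquad\text{where }\omega=\gamma\|\theta-\theta'\|/\sqrt n.\tag{13}$$

The difference of the two covariances, or of their inverses if $p>q$, is $\pm(\Delta+\Delta^T)$ plus a remainder of Frobenius norm at most $\|\Delta\|_F/50$. So the covariances differ by at least $\omega/2$ in operator norm, and by at most $4\omega$ in Frobenius norm.

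For $\nu\ge8$, the Varshamov–Gilbert lemma [17, Lemma 2.9] provides at least $2^{\nu/8}+1$ points $\theta$ at pairwise Hamming distance at least $\nu/8$. Lemma 5 then gives $\mathcal E_n\gtrsim\sqrt{\nu/n}$ for any class containing the family. For $\nu<8$ this bound follows from Step 1.

*Step 3: a criterion for (A3).* In the split at $i$, let $N_i=\Sigma_{F',P}$ if $p\le q$, and $N_i=\Sigma_{F',P|G}$ if $p>q$. The two cases of (12) are the covariances of $x=(I+E)w$ and of $x=Ex+w$, with $w$ standard normal. They give, respectively,

$$N_i=E_{F',P}(I+E_{P,P})^T,\qquad N_i=(I-E_{F',F'})^{-1}E_{F',P}\,\Sigma_{P,P|G}.\tag{14}$$

Condition (A3) holds at $i$ if $N_i=0$. It also holds if $N_i$ has rank one and has a column of norm at least $2/\zeta$ with index in $P'$. This is immediate for $p\le q$, and follows from Lemma 4 with $\phi=1/39$ for $p>q$.

In both families below, the first $r$ rows and columns of $E$ vanish. Hence the IV conditions of $\mathcal U$ hold for $i\le r$, and those rows of $\bar A$ are zero.

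*Step 4: the difference of the orders.* Place $\theta\in\{0,1\}^g$ on $[r+2,r+1+g]$, and set $E_\theta=\gamma n^{-1/2}\theta e_{r+1}^T$. Then (13) holds. The covariance is MA($g$) if $p\le q$ and AR($g$) otherwise, so (A2) holds with condition number at most 2. Also $E_{F',P}=0$, so $N_i=0$. Thus $\mathcal E_n(\mathcal A)\gtrsim\sqrt{g/n}$.

*Step 5: the memory.* Suppose $m\ge1$. We place the unknown parameters in a slowly decaying impulse response. Set

$$z=\min\{\zeta,n/m\},\qquad J_0=\lfloor d/(4m)\rfloor,\qquad\tau=\min\{\kappa/C_0,\ z/C_0,\ J_0\},$$

$$J=\min\big\{J_0,\lceil\tfrac\tau{16}\log(z/\tau)\rceil\big\},\qquad\rho=e^{-4/\tau},\qquad\beta=(1-\rho)/200.$$

We have $\tau\ge1$, $J\ge\tau/16$, $1-\rho\ge4/(5\tau)$ and $\rho^{2J}\ge e^{-8}\sqrt{\tau/z}$. Hence

$$\beta\rho^{2J}\ge\frac{4\gamma}{\sqrt{\tau z}}\ge\max\Big\{\gamma\sqrt{\frac m{nJ}},\ \frac4\zeta\Big\}.\tag{15}$$

For $0\le b\le2J$, let $j_b=r+1+bm$ and $Q_b=[j_b+g+1,j_b+D]$. The $Q_b$ are consecutive intervals of length $m$, and they fit in $[1,d]$ because $d\ge6r$. Let $\theta_b$ be a binary vector supported on $Q_b$, equal to zero for $b\le J$ and arbitrary for $b>J$. Thus $\nu=Jm$. Define

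$$u_b=\beta\rho^be_{j_b+D}+\frac{\gamma}{\sqrt{nJ}}\theta_b,\qquad E_\theta=\sum_{0\le a\le b\le2J}u_be_{j_a}^T.$$

By (15), $\|u_b\|\le2\beta\rho^b$. The entry $\mu_b$ of $u_b$ at $j_b+D$ is at least $\beta\rho^b$.

To verify (13), note that $\|\Delta\|_F^2\le(2J+1)\omega^2/J$. The submatrix of $\Delta+\Delta^T$ with rows $Q_{J+1}\cup\dots\cup Q_{2J}$ and columns $j_0,\dots,j_J$ has $J+1$ equal columns of norm $\omega/\sqrt J$. Its norm is therefore at least $\omega$.

To verify (A1), extend the $Q_b$ periodically to a partition of $[1,d]$. Let $\|X\|_*$ be the largest sum of the operator norms of the blocks in a block row or block column. This norm is submultiplicative, dominates $\|X\|$, and does not increase on passing to submatrices. Each part contains at most one $j_a$, and $(b+1)\rho^b\le\sum_{a\le b}\rho^a$. Consequently

$$\|E\|_*\le\tfrac1{100},\qquad\|\Sigma-I\|_*\le\tfrac1{40},\qquad\|\Sigma_{P,P|G}-I\|_*\le\tfrac1{10}.\tag{16}$$

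To verify (A2), put

$$A=\sum_{b=1}^{2J}\mu_{b-1}^{-1}u_be_{j_{b-1}+D}^T,\qquad V=I-A.$$

The matrix $A$ is strictly lower triangular and $m$-banded, with $Au_{b-1}=u_b$ and $Au_{2J}=0$. So $VE=\sum_bu_be_{j_b}^T$ is $D$-banded. It follows that $\Sigma$ is ARMA($p,q$), with $(U,B)=(V,V+VE)$ if $p\le q$ and $(U,B)=(V-VE,V)$ if $p>q$.

For $k\ge1$, the terms of $A^k=\sum_{b\ge k}\mu_{b-k}^{-1}u_be_{j_{b-k}+D}^T$ occupy disjoint rows and columns, so $\|A^k\|\le2\rho^k$. Hence $\|V\|\le3$ and $\|V^{-1}\|\le5\tau/2$, and the condition number of $U$ is at most $8\tau\le\kappa$.

To verify (A3), let $u=\sum_bu_b$ and $v=\sum_be_{j_b}$. The matrix $E$ agrees with $uv^T$ below its $g$th subdiagonal. So $E_{F',P}=u_{F'}v_P^T$, and $N_i$ has rank at most one. If $P'$ contains no $j_b$, then it precedes $j_0$ or follows $j_{2J}$. In that case $v_P=0$ or $u_{F'}=0$, and $N_i=0$.

If instead $j_b\in P'$, then $j_b+D\in F'$, and $\|u_{F'}\|\ge4/\zeta$ by (15). Every block of $v$ has norm at most one. By (16), entry $j_b$ of both $(I+E_{P,P})v_P$ and $\Sigma_{P,P|G}v_P$ is at least $9/10$. So column $j_b$ of (14) has norm at least $2/\zeta$, as required.

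Finally, we count the parameters. If $J=J_0$ or $\tau=J_0$, then $\nu\gtrsim d$. Otherwise $\nu\gtrsim m\kappa\log(e+z/\kappa)$ when $\kappa\le z$, and $\nu\gtrsim mz$ when $\kappa>z$. In all cases

$$\nu\gtrsim\min\{d,n,h(m,\zeta)\}\ge m.$$

Since $r=g+2m$, Steps 1, 4 and 5 together prove the bound for $\mathcal A$.

*Step 6: membership in $\mathcal U$.* Take $\kappa=C_0$, so that $\tau=1$ and $\rho<1/50$. For the family of Step 4, set $A=0$ and $V=I$. In both families $\|E\|_F\le1/90$, so $\|VE\|_F$ and $\|\Sigma-I\|_F$ are at most $1/30$.

By (2), row $i$ of $\bar A$ is the orthogonal projection of row $i$ of $I-U$ onto $\mathcal R(M_i)$. Here $I-U=A$ if $p\le q$, and $I-U=A+VE$ if $p>q$. The projected rows of $VE$ contribute at most $1/30$ to $\|\bar A\|$.

Row $A_i$ is supported on $F'$. The $F'$ parts of the projections of these rows form a matrix whose rows in $Q_b$ have total Frobenius norm at most $2\rho$ and are supported on $Q_{b-1}\cup Q_b$. Separating even and odd $b$ shows that this matrix has norm at most $4\rho$.

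If $p>q$, the projection also has a $G$ part. It equals $-y_G$, where $y$ is the residual. Since $y$ is orthogonal to the columns of $\Sigma_{G\cup F',G}$,

$$\|y_G\|=\|\Sigma_{G,G}^{-1}\Sigma_{G,F'}y_{F'}\|\le2\|(\Sigma-I)_{F',[1,d]}\|_F\,\|A_i\|.$$

A given index lies in $F'$ for at most $m$ consecutive values of $i$, and over these $\sum\|A_i\|^2\le8\rho^2$. So the $G$ parts have total squared Frobenius norm at most $32\rho^2\|\Sigma-I\|_F^2$.

Altogether $\|\bar A\|\le1/4$, so $\|\bar U\|\le5/4$ and $\|\bar U^{-1}\|\le4/3$. By (3), $\bar U\Sigma\bar U^T$ is $q$-banded, and its band involves only $\mathcal B_r(\Sigma)$. It therefore equals $\bar\Omega$, and its norm is at most 2. Also $\|M_i\|\le2\le\zeta$. Both families thus lie in $\mathcal U$. ∎

**Corollary 1:** Assume the conditions of Theorem 5. Up to factors depending only on $\sigma$, for all $p$ and $q$,

$$\mathcal E_n(\mathcal U)\asymp\psi\big(r+m\log(e+\min\{\zeta,n/m\})\big).\tag{17}$$

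If $p\le q$, or $q=0$, or $\zeta\ge\kappa^2$, then also

$$\mathcal E_n(\mathcal A)\asymp\psi(r+h(m,\zeta)).\tag{18}$$

In the remaining case, (18) holds up to a further factor $\sqrt{\min\{p/q,\kappa\}}$. The estimator $\hat\Sigma$ with $t=3$ attains all of these bounds.

*Proof:* Compare Theorems 4 and 5. They agree directly if $p\le q$ or $q=0$. For $p>q\ge1$, comparing the terms of (9) gives

$$h(p,\zeta)\le(p/q)\,h(q,\zeta),\qquad h(q,\kappa\zeta)\le\kappa\,h(q,\zeta).$$

If $\zeta\ge\kappa^2$, then $\kappa\log(e+\zeta)\le2\kappa\log(e+\zeta/\kappa)\le4\zeta$, so $h(q,\kappa\zeta)\le4h(q,\zeta)$. For (17), use (4) and note that $h(m,\zeta)\asymp m\log(e+\min\{\zeta,n/m\})$ when $\kappa$ equals $\sigma^2$ or $C_0$. ∎

## VI. DISCUSSION

On the class of [1], the optimal error grows with the orders only as $\sqrt{p+q}$ when $\zeta$ is fixed, and weak instruments cost at most a factor of order $\sqrt{\log\zeta}$. Both IV conditions can be removed. In the setting of Corollary 1, uniformly consistent estimation is then possible if and only if

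$$\frac{p+q+\min\{d,m\kappa\}+\log d}{n}\to0.$$

The suggestion in the footnote of [1] is therefore correct for the model, although Theorem 3 shows that it fails for $\mathcal{AC}$. Strong instruments can also replace stability. Without either assumption, even ARMA(1,1) covariances require $n$ of order $d$.

Our bounds for the larger class $\mathcal A$ need not match when $p/q$ and $\kappa$ are both large and $\zeta<\kappa^2$. The sharp dependence on $\sigma$ is also open. The absolute constants, in particular $C_0$, are large and have not been optimized. Finally, $\hat\Sigma$ is positive semidefinite but need not be ARMA($p,q$). Passing to a nearly closest member of the class preserves the rate, but we do not know how to do this efficiently.

## APPENDIX A
## TECHNICAL LEMMAS

Lemmas 1–3 use the polynomial approximation method of Demko, Moss and Smith [10].

**Lemma 1:** Let $X\succ0$ have condition number at most $\lambda^2$. For every integer $k\ge0$ there is a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$ and $\|\pi(X)\|\le2e^{-2k/\lambda}$.

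*Proof:* The Chebyshev polynomial of an interval containing the spectrum, normalized at zero, gives the classical bound $2((\lambda-1)/(\lambda+1))^k$. ∎

**Lemma 2:** Assume (A1) and (A2), and let $(X,w,\lambda)$ be either $(\Sigma,p,\kappa)$ or $(\Sigma^{-1},q,\sigma\kappa)$. For integers $k\ge0$,

$$\operatorname{tail}_X(r+kw)\le2\sigma e^{-2k/\lambda}.$$

If $k\ge\lambda$, then $X$ is within $5\sigma e^{-2k/\lambda}$ of a symmetric $2(r+kw)$-banded matrix.

*Proof:* Let $\xi$ be a unit vector supported on $[1,c]$.

For $y=\Sigma\xi$, equation (2) shows that $U^TUy$ is supported on $[1,c+r]$. Apply Lemma 1 to the $p$-banded matrix $U^TU$. Since $\pi(0)=1$, the vectors $y$ and $\pi(U^TU)y$ agree beyond index $c+r+kp$. This gives the bound for $\Sigma$.

Next, $\Sigma^{-1}\xi=U^Tz$, where $\Omega z=U\xi$ is supported on $[1,c+r]$. For $j\ge r$, multiplication by $\Omega$ extends the support $[1,j]$ to at most $[1,j+q]$. Apply Lemma 1 to $\Omega$, whose condition number is at most $\sigma^2\kappa^2$. Then $U^Tz$ and $U^T\pi(\Omega)z$ agree beyond index $c+r+kq$. Since $UU^T\preceq\sigma\Omega$ and $z^T\Omega z=\xi^T\Sigma^{-1}\xi$,

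$$\|U^T\pi(\Omega)z\|^2\le\sigma\|\pi(\Omega)\|^2z^T\Omega z\le\sigma^2\|\pi(\Omega)\|^2.$$

For the last claim, use blocks of length $r+kw$ and keep the block tridiagonal part of $X$. The $(j+1)$th block subdiagonal has norm at most $2\sigma e^{-2jk/\lambda}$. Sum over $j\ge1$ and over both triangles. ∎

**Lemma 3:** Let $K$ be symmetric with spectrum in $[1/\sigma,\sigma]$, and let $\delta=1/(40\sigma^2)$. Suppose that $K$ has $\delta$-reach $b$ and is within $\delta$ of a symmetric $b$-banded $K'$. Then $K^{-1}$ has reach $\lceil4\sigma\rceil b$.

*Proof:* Let $f=[c+1,d]$, and let $y$ be a unit vector in $\mathcal R([K^{-1}]_{f,[1,c]})$. The identity $KK^{-1}=I$ shows that $K_{f,f}y\in\mathcal R(K_{f,[1,c]})$. Hence $K'_{f,f}y$ is within $2\sigma\delta$ of a vector $z$ supported on the first $b$ indices of $f$.

The spectrum of $K'_{f,f}$ lies in $[1/(2\sigma),2\sigma]$. So $y'=(K'_{f,f})^{-1}z$ satisfies $\|y'-y\|\le1/10$. Apply Lemma 1 with $\lambda=2\sigma$ and $k=\lceil4\sigma\rceil$. Beyond the first $kb$ indices of $f$, the vector $y'$ agrees with $\pi(K'_{f,f})y'$. That part of $y$ therefore has norm at most $0.1+2.2e^{-4}<1/5$. Reversing the order of the indices gives the second line of (5). ∎

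**Lemma 4:** Let $\Sigma\succ0$, and let $F,G,P$ be any disjoint index sets. Suppose that $\Phi=\Sigma_{F,G}\Sigma_{G,G}^{-1}$ and $\Psi=\Sigma_{G,G}^{-1}\Sigma_{G,P}$ have norm at most $\phi$. Then $\Sigma_{G\cup F,P\cup G}$ has rank $|G|+\operatorname{rank}\Sigma_{F,P|G}$. Its smallest nonzero singular value is within a factor $(1+\phi)^2$ of $\min\{s_+(\Sigma_{G,G}),s_+(\Sigma_{F,P|G})\}$.

*Proof:* We have

$$\Sigma_{G\cup F,P\cup G}=\begin{bmatrix}I&0\\ \Phi&I\end{bmatrix}\begin{bmatrix}0&\Sigma_{G,G}\\ \Sigma_{F,P|G}&0\end{bmatrix}\begin{bmatrix}I&0\\ \Psi&I\end{bmatrix}.$$

The outer factors and their inverses have norm at most $1+\phi$. ∎

**Lemma 5:** Let $\Sigma_0,\dots,\Sigma_k\in\mathcal C$, with $k\ge2$, have spectra in $[3/4,5/4]$ and pairwise operator norm distances at least $2\epsilon$. If $n\|\Sigma_j-\Sigma_0\|_F^2\le(\log k)/100$ for all $j$, then $\mathcal E_n(\mathcal C)\ge\epsilon$.

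*Proof:* The Kullback–Leibler divergence between the samples under $\Sigma_j$ and $\Sigma_0$ is $\frac n2\sum_l(\mu_l-\log(1+\mu_l))$. Here $\mu_l\ge-1/2$ are the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_j-\Sigma_0)\Sigma_0^{-1/2}$. Each summand is at most $\mu_l^2$, so the divergence is at most $n\|\Sigma_j-\Sigma_0\|_F^2$.

By [17, Theorem 2.5], if these divergences are at most $\alpha\log k$ with $\alpha<1/8$, then every estimator has error at least $\epsilon$ under some $\Sigma_j$ with probability at least

$$\frac{\sqrt k}{1+\sqrt k}\Big(1-2\alpha-\sqrt{\frac{2\alpha}{\log k}}\Big).$$

For $\alpha=1/100$ this exceeds $1/4$. ∎
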